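# Canonical and Minimal Look-Ahead for Top-Down Tree Transducers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which regular look-ahead a deterministic top-down tree transducer needs in order to define a given transformation. On words there is a unique coarsest one, by a theorem of Reutenauer and Schützenberger. Boiret, Lemay and Niehren asked how to find a minimal look-ahead on trees, where uniqueness fails. We show that every transformation of the class has finitely many minimal look-aheads, and that they are the maximal cliques of a graph defined from the transformation alone. Their intersection is a canonical look-ahead, which yields a Myhill-Nerode theorem and a unique normal form, without restrictions on copying or erasing. All these objects are computable. It is therefore decidable whether a transformation has a look-ahead in any given decidable class of automata closed under quotients. As on words, the look-ahead of a partial transformation is required to recognize its domain.

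**Keywords:** Tree Transducers, Regular Look-Ahead, Myhill-Nerode Theorem, Normal Form

## 1. Introduction

Programs that convert XML or JSON documents often test a subtree before deciding how to process it. Deterministic top-down tree transducers with regular look-ahead ($\mathrm{DTop^R}$) model such programs (Engelfriet, 1977). A bottom-up automaton annotates the input, and a deterministic top-down transducer (DTop) rewrites the annotated tree.

Learning algorithms in the style of Ostia (Oncina et al., 1993) aim at a machine that depends only on the transformation to be learned. For DTops, such a normal form is due to Engelfriet et al. (2009), and the corresponding Myhill-Nerode theorem to Lemay et al. (2010). Boiret et al. (2016) extended both to regular domain inspection. They close by asking for an extension to $\mathrm{DTop^R}$, and they name the obstacle: finding a minimal look-ahead for a given transformation.

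On words, the coarsest look-ahead identifies two suffixes when exchanging them alters only a bounded final part of the output (Reutenauer and Schützenberger, 1991). This is the basis for learning rational functions (Boiret et al., 2012) and for deciding their algebraic properties (Filiot et al., 2019). Bianchini and Puppis (2026) minimize transducers that output trees, but their inputs are still words. For tree inputs, Engelfriet et al. (2016) give a normal form relative to a *fixed* look-ahead. They decide whether the look-ahead of a total transducer can be removed when a so-called difference bound is known, and they compute such a bound for ultralinear, bounded erasing transducers. Maneth and Seidl (2020) decide removal within the linear and the uniform-copying transducers. These results test a single candidate, the trivial look-ahead, among infinitely many.

In this paper, we describe all look-aheads of a $\mathrm{DTop^R}$ transformation. Trees require one more condition than words: changes that the look-ahead cannot see, made in two disjoint subtrees, must act independently on the output (Theorem 10). From this we obtain a canonical look-ahead, of which every minimal one is a quotient (Theorem 13), a Myhill-Nerode theorem (Theorem 14), and a normal form (Theorem 16). We then decide whether two transducers have outputs at bounded distance (Theorem 17), which allows us to compute all these objects (Theorem 26).

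### Running Example

A library stores records $item(k, scan^n(new))$. The kind $k$ is $book$ or $disc$, and the history contains one $scan$ for each loan or return. The transformation $\tau_{lib}$ outputs $Book(y)$ or $Disc(y)$ according to the kind, where $y$ is $in$ if $n$ is even and $out$ otherwise.

The single output branch depends on both children of $item$, but a top-down computation can follow only one of them. The look-ahead must report on the other. It may report the kind, or it may report the parity. Both choices are minimal, and neither is a quotient of the other.

## 2. Top-Down Tree Transducers with Look-Ahead

Let $F$ and $G$ be finite ranked alphabets, each with a constant. We write $\mathcal T_F$ for the trees over $F$, and $\mathcal T_G(Y)$ for the trees over $G$ with additional leaves from $Y$. A leaf has height 1.

A *path* is a word of letters $gi$, each leading from a node labeled $g$ to its $i$-th child. We write $t\models v$ if $v$ can be followed from the root of $t$, and $v^{-1}t$ for the subtree reached. We write $t\models vg$ if moreover this subtree has root $g$. Contexts $C[\cdot]$ and $C[\cdot,\cdot]$ contain each of their holes exactly once.

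A *congruence* is an equivalence on $\mathcal T_F$ preserved by all contexts. We view it as a set of pairs, so that $L\subseteq L'$ means that $L'$ is coarser. Congruences of finite index correspond to complete deterministic bottom-up automata with reachable states, and algorithms represent them in this way. A *transition* is an expression $\sigma=f(p_1,\dots,p_k)$ in which the $p_i$ are classes. Its *target* is the class of the trees of this form.

**Definition 1** *A* transducer over *a congruence $L$ of finite index consists of:*

- *a finite set $Q_p$ of states of* sort *$p$ for each class $p$;*
- *a set of accepting classes $p$, each with an axiom $ax_p\in\mathcal T_G(Q_p)$;*
- *for each transition $\sigma=f(p_1,\dots,p_k)$ with target $p$ and each $q\in Q_p$, a term $rhs(q,\sigma)$ over $G$ whose leaves may be* calls *$q'\langle x_i\rangle$ with $q'\in Q_{p_i}$.*

A state of sort $p$ denotes a total function $[\![q]\!]:p\to\mathcal T_G$. Its value on $f(s_1,\dots,s_k)$ is the matching right-hand side, with each $q'\langle x_i\rangle$ replaced by $[\![q']\!](s_i)$. Terms containing states or calls denote functions in the same way. The transducer maps $s\in p$ to $[\![ax_p]\!](s)$ if $p$ is accepting, and is undefined on $s$ otherwise.

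This defines the usual class $\mathrm{DTop^R}$. Indeed, a usual transducer has an effectively regular domain (Engelfriet, 1977). One adds a domain automaton to its look-ahead, pairs states with classes, and fills in missing rules arbitrarily. The same construction covers DTops with regular domain inspection.

**Definition 2** *A congruence $L$ is a* look-ahead *for $\tau$ if some transducer over $L$ defines $\tau$. It is* minimal *if no strictly coarser congruence is a look-ahead for $\tau$.*

A look-ahead thus recognizes the domain. This is no restriction for total transformations. For partial ones, finiteness would otherwise fail even on words. If the domain of $b^n(e)\mapsto b^n(e)$, $b^n(a(e))\mapsto e$ is checked separately, then counting the letters $a$ modulo any prime is a minimal look-ahead.

We use two elementary facts. First, let $C$ be a context with $j$ holes, and let $p_1,\dots,p_j$ be classes with $C[p_1,\dots,p_j]\subseteq dom(\tau)$. Running the transducer down to the holes gives a term $t$ with

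$$\tau(C[s_1,\dots,s_j])=[\![t]\!](s_1,\dots,s_j)\qquad\text{for all } s_i\in p_i. \tag{1}$$

Second, call $a=(\sigma,i)$ an *input letter*. There is a *step* $q\xrightarrow{a/v}q'$ if $v^{-1}rhs(q,\sigma)=q'\langle x_i\rangle$. It is *silent* if $v=\varepsilon$, and *productive* otherwise. Steps compose into *runs* $q\xrightarrow{u/v}q'$. Filling the siblings along $u$ with fixed representatives of their classes gives a context $C_u$, and

$$v^{-1}[\![q]\!](C_u[s])=[\![q']\!](s). \tag{2}$$

A state is *accessible* if a run leads to it from a state of an axiom. Equivalently, it occurs in the term (1) for some context with one hole.

## 3. Closeness and Independence

We define two relations for an arbitrary partial function $\tau$ from $\mathcal T_F$ to $\mathcal T_G$.

For $t=g(t_1,\dots,t_k)$ and $t'=g(t'_1,\dots,t'_k)$, let $t\otimes t'=g(t_1\otimes t'_1,\dots,t_k\otimes t'_k)$. If the roots of $t$ and $t'$ differ, let $t\otimes t'$ be a new leaf $[t|t']$, called a *mismatch*. The *distance* $d(t,t')$ is the largest height of a tree inside a mismatch of $t\otimes t'$, or 0 if $t=t'$. By induction,

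$$|ht(t)-ht(t')|\le d(t,t')\le\max(ht(t),ht(t')),\qquad d(v^{-1}t,v^{-1}t')\le d(t,t'), \tag{3}$$

the latter when both trees have the path $v$. The triangle inequality follows by induction when the three roots agree, and from (3) otherwise.

**Definition 3** *Trees $s,s'$ are* close*, written $s\sim s'$, if $\tau(C[s])$ and $\tau(C[s'])$ are defined for the same contexts $C$, and their distance is bounded independently of $C$.*

Closeness is a congruence. It is the tree version of the relation of Reutenauer and Schützenberger, and mismatches play the role of the difference trees of Engelfriet et al. (2016).

For the second relation, let $\chi(s)$ be the integer vector whose coordinate $vg$ is 1 if $\tau(s)\models vg$, and 0 otherwise. Outside the domain, $\chi(s)=0$.

**Definition 4** *Pairs of trees $e_1=(s_1,s_1')$ and $e_2=(s_2,s_2')$ are* independent*, written $e_1\perp e_2$, if for every context $C$ with two holes*

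$$\chi(C[s_1,s_2])-\chi(C[s_1,s_2'])=\chi(C[s_1',s_2])-\chi(C[s_1',s_2']).$$

This relation is symmetric. It resembles the term condition of commutator theory (Freese and McKenzie, 1987). For a set $X$ of pairs, let $X^\perp$ be the set of pairs independent of all members of $X$, and let $\langle X\rangle$ be the congruence generated by $X$. We write $e^\perp$ for $\{e\}^\perp$.

**Lemma 5** *$X^\perp$ is a congruence, and $X^\perp=\langle X\rangle^\perp$.*

**Proof** By definition, $(s_2,s_2')^\perp$ is the kernel of the map sending $s$ to the family $(\chi(C[s,s_2])-\chi(C[s,s_2']))_C$. It is thus an equivalence. It is a congruence because a context around $s$ can be absorbed into $C$. Intersections of congruences are congruences. Finally, $X\subseteq e^\perp$ holds if and only if $\langle X\rangle\subseteq e^\perp$. ■

**Proposition 6** *Every look-ahead $L$ satisfies $L\subseteq{\sim}$ and $L\subseteq L^\perp$.*

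**Proof** Let $(s,s')\in L$. By (1), the distance between $\tau(C[s])$ and $\tau(C[s'])$ is at most $\max_q d([\![q]\!](s),[\![q]\!](s'))$.

Now take two holes, ranging over fixed classes. Outside the domain all vectors vanish. Inside it, every output node comes from the term $t$ of (1) or from exactly one of its calls. So $\chi(C[s_1,s_2])$ is the sum of a function of $s_1$ and a function of $s_2$. ■

In $\tau_{lib}$, both $(book,disc)$ and $(new,scan(new))$ are close pairs. They are not independent, so no look-ahead contains both.

## 4. Residuals

We now prove the converse of Proposition 6. A path $v$ is *critical* for a tree-valued function $\varphi$ if all values of $\varphi$ have the path $v$, but not all have the same label there. The function $\varphi$ is recovered by inserting the functions $v^{-1}\varphi$, at its finitely many critical paths, into the largest common prefix of its values.

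**Definition 7** *Let $L\subseteq{\sim}$ be a congruence. An $L$-*residual *is a function $s\mapsto v^{-1}\tau(C[s])$ on a class $p$ of $L$, where $C[p]\subseteq dom(\tau)$ and $v$ is critical for $s\mapsto\tau(C[s])$ on $p$.*

This adapts the residuals at aligned paths of Lemay et al. (2010) and Boiret et al. (2016).

**Lemma 8** *Let $L\subseteq{\sim}$ be a congruence of finite index with $L\subseteq L^\perp$ and finitely many $L$-residuals. Then $\tau$ is defined by a transducer $can(\tau,L)$ over $L$ whose states are the $L$-residuals, each denoting itself.*

**Proof** The accepting classes are those contained in $dom(\tau)$. Their axioms are obtained by decomposing $\tau$ at its critical paths.

Let $\rho$ be the residual given by $p$, $C$ and $v$, and let $f(p_1,\dots,p_k)$ have target $p$. Let $v'$ be critical for $\varphi(\vec s)=\rho(f(\vec s))$ on $p_1\times\dots\times p_k$, and put $\psi=v'^{-1}\varphi$. We claim that $\psi$ depends on only one argument.

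For $\eta=v''g$, let $b_\eta(\vec s)$ be 1 if $\psi(\vec s)\models\eta$, and 0 otherwise. This is a coordinate of $\chi(C[f(\vec s)])$. Since $L\subseteq L^\perp$, the effect on $b_\eta$ of changing one argument does not depend on the others. Hence $b_\eta$ is a sum of integer-valued functions of one argument each. Its values lie in $\{0,1\}$, so at most one summand is nonconstant.

As $v'$ is critical, $b_g$ is nonconstant for some symbol $g$. Say it depends on argument $i$. Then one value of that argument forces the root of $\psi$ to be $g$, and another forbids it. Every $\eta$ specifies the root symbol, so one of these two values forces $b_\eta=0$. If $b_\eta$ depends only on an argument other than $i$, it is therefore identically zero. This proves the claim.

Fixing the other arguments shows that $\psi$ is an $L$-residual $\rho'$ on $p_i$, with critical path $vv'$. We define the right-hand side as the common prefix of the values of $\varphi$, with $\rho'\langle x_i\rangle$ at each such $v'$. Induction on the input gives $[\![\rho]\!]=\rho$. ■

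**Lemma 9** *If $\tau$ is in $\mathrm{DTop^R}$ and $L\subseteq{\sim}$ is a congruence of finite index, then there are finitely many $L$-residuals.*

**Proof** Take a transducer for $\tau$ over some $L_0$, and a class $p$ of $L$. Choose representatives $s_1,\dots,s_m\in p$ of the $L_0$-classes that meet $p$. Choose $K$ bounding all heights of trees $[\![q]\!](s_i)$ and all distances $d(\tau(C[s_i]),\tau(C[s_j]))$.

Consider a residual given by $C$ and $v$. Let $t_i$ be the term (1) for $C$ and the $L_0$-class of $s_i$. If some $t_i$ has a state at or above $v$, then $v^{-1}\tau(C[s_i])$ has height at most $K$. Otherwise the label at $v$ is constant on each of these $L_0$-classes. Two representatives then have a mismatch at $v$, which gives the same bound. By (3), all trees $v^{-1}\tau(C[s_j])$ have height at most $2K$.

So, on the part of $p$ in the class of $s_j$, the residual is either denoted by a term of height at most $2K$, or equal to $w^{-1}[\![q]\!]$ for a state $q$ and a path $w$ with $|w|<K$. This leaves finitely many possibilities. ■

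Proposition 6 and these two lemmas give the following characterization.

**Theorem 10** *Let $\tau$ be in $\mathrm{DTop^R}$. A congruence $L$ of finite index is a look-ahead for $\tau$ if and only if $L\subseteq{\sim}$ and $L\subseteq L^\perp$.*

## 5. The Canonical Look-Ahead

We next determine which pairs of trees a look-ahead can identify.

**Definition 11** *A pair $e=(s,s')$ is* tame *if $s\sim s'$ and $e^\perp$ has finite index. It is* mergeable *if moreover $e\perp e$. Let $E$ be the set of mergeable pairs. A* clique *is a subset of $E$ whose members are pairwise independent. The* canonical congruence *of $\tau$ is*

$$\Theta_\tau=E\cap E^\perp .$$

To see the need for finite index, change the output of $\tau_{lib}$ to $scan^n(k)$. The pair $(book,disc)$ is still close and independent of itself. But it is independent of no pair of distinct histories, so every look-ahead must separate it.

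**Lemma 12** *For every partial function $\tau$, the tame pairs form a congruence. If $X$ is a clique, then so are $X\cup\Theta_\tau$ and $\langle X\rangle$. Moreover, $\Theta_\tau$ is a congruence.*

**Proof** A pair $e$ in the congruence generated by the tame pairs lies in $\langle X_0\rangle$ for a finite set $X_0$ of tame pairs. Then $e$ is close, and $e^\perp\supseteq X_0^\perp$ by Lemma 5. So $e$ is tame.

If $X$ is a clique, then $X\cup\Theta_\tau$ is one by definition. Also $\langle X\rangle$ consists of tame pairs, and $\langle X\rangle\subseteq X^\perp=\langle X\rangle^\perp$. In particular $\langle\Theta_\tau\rangle\subseteq E$. Since $E^\perp$ is a congruence, $\langle\Theta_\tau\rangle\subseteq E^\perp$ as well. ■

**Theorem 13** *Let $\tau$ be in $\mathrm{DTop^R}$. Then $\Theta_\tau$ is a look-ahead for $\tau$. The minimal look-aheads for $\tau$ are exactly the maximal cliques. They are finite in number, every look-ahead refines one of them, and their intersection is $\Theta_\tau$.*

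**Proof** If $L\subseteq L^\perp$ has finite index, then so has $e^\perp$ for each $e\in L$. By Theorem 10, the look-aheads are therefore exactly the congruences of finite index that are cliques.

Take a look-ahead $L_0$ and a representative of each class. Let $e_1,\dots,e_m$ be the tame pairs of representatives. The congruence of tame pairs contains $L_0$, so it equals $\langle L_0\cup\{e_1,\dots,e_m\}\rangle$. It also contains $E$. Lemma 5 thus gives $L_0^\perp\cap e_1^\perp\cap\dots\cap e_m^\perp\subseteq E^\perp$. Since $L_0\subseteq L_0^\perp$ and $L_0\subseteq E$, we get

$$L_0\cap e_1^\perp\cap\dots\cap e_m^\perp\ \subseteq\ \Theta_\tau . \tag{4}$$

So the clique $\Theta_\tau$ has finite index and is a look-ahead.

By Lemma 12, every clique $X$ is contained in the look-ahead $\langle X\cup\Theta_\tau\rangle$. Only finitely many congruences contain $\Theta_\tau$. Hence every clique extends to a maximal one, and the maximal cliques are finitely many look-aheads, all containing $\Theta_\tau$. As every look-ahead is a clique, they are exactly the minimal look-aheads.

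Finally, let $e$ lie in all maximal cliques. Each $e'\in E$ lies in one of them, since $\{e'\}$ is a clique. So $e\perp e'$ for all $e'\in E$, and $e\in\Theta_\tau$. ■

We obtain a Myhill-Nerode theorem whose conditions mention no machine.

**Theorem 14** *A partial function $\tau$ is in $\mathrm{DTop^R}$ if and only if $\Theta_\tau$ has finite index and there are finitely many $\Theta_\tau$-residuals.*

**Proof** Necessity follows from Theorem 13 and Lemma 9. For sufficiency, $\Theta_\tau$ is a congruence and a clique, so Lemma 8 applies. ■

If all input symbols have rank at most one, there are no contexts with two holes. Then $\Theta_\tau={\sim}$ is the only minimal look-ahead, and we recover the result on words.

For $\tau_{lib}$, the canonical look-ahead has six classes: $book$, $disc$, even histories, odd histories, records, and all other trees. The two minimal look-aheads merge either the kinds or the histories. In general, the available choices can follow any finite graph.

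**Proposition 15** *For every finite simple graph, there is a transformation whose minimal look-aheads correspond to the minimal vertex covers of the graph. Deciding whether a given transducer has an equivalent one with at most a given number of look-ahead classes is NP-hard.*

**Proof** For each vertex $i$, take constants $0_i,1_i$ and a unary symbol $f_i$. For each edge $ij$, take a binary symbol $f_{ij}$. For bits $a,b$, map $f_i(a_i)$ to $0$ and $f_{ij}(a_i,b_j)$ to $a+b \bmod 2$. This transformation has a transducer of polynomial size.

The classes of $\sim$ are the sets $\{0_i,1_i\}$, the domain, and the remaining trees. All close pairs are tame because the domain is finite. Up to orientation, the only close pairs that are not independent are $(0_i,1_i)$ and $(0_j,1_j)$ for an edge $ij$. So a minimal look-ahead splits $\{0_i,1_i\}$ exactly for $i$ in a minimal vertex cover $U$. With $V$ the set of vertices, it has $|V|+|U|+2$ classes. ■

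## 6. Unique Normal Forms

A transducer is *earliest* if each state has two values with different roots. It is *reduced* if its states are accessible and denote distinct functions. Once the look-ahead is fixed, uniqueness follows as in Engelfriet et al. (2009, 2016).

**Theorem 16** *For every look-ahead $L$ for $\tau$, the transducer $can(\tau,L)$ is the unique earliest reduced transducer over $L$ defining $\tau$, up to renaming of states. In particular, $can(\tau)=can(\tau,\Theta_\tau)$ is a normal form for $\mathrm{DTop^R}$ that depends only on $\tau$.*

**Proof** In an earliest transducer, the critical paths of $[\![t]\!]$ are exactly the positions of the calls in $t$. By (1), the accessible states therefore denote exactly the residuals. This applies to $can(\tau,L)$, which is earliest by construction and hence reduced.

In an earliest reduced transducer, the function denoted by an axiom or a right-hand side determines its output symbols, the positions of its calls, and the variable and state of each call. So the transducer is determined by $\tau$ and $L$. ■

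One can also obtain a normal form with as few look-ahead classes as possible, by taking the first such minimal look-ahead in a fixed ordering of automata.

## 7. Deciding Bounded Distance

The constructions above become effective once closeness can be decided.

**Theorem 17** *Given transducers defining $\tau_1,\tau_2$ with the same domain, it is decidable whether $d(\tau_1(s),\tau_2(s))$ is bounded. If it is, one can construct a transducer for $s\mapsto\tau_1(s)\otimes\tau_2(s)$.*

On words, one pumps a loop of both transducers and compares the lengths of the outputs (Choffrut, 1977). With copying, the two loops may follow different output branches when repeated, so this comparison is not available. We compare speeds along different branches instead.

**Lemma 18** *It is decidable whether a state has finite range. By refining the look-ahead, one can effectively eliminate all states of finite range.*

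**Proof** If a state can reach a cycle with a productive step, its range is infinite by (2). Otherwise its outputs have bounded height.

States of finite range call only states of finite range. Splitting each class according to their values thus gives a computable congruence of finite index. Copy the other states to each subclass, and replace calls to the states of finite range by their values. Repeat this as long as necessary. A class without states of finite range is never affected again. Any other class is replaced by classes with fewer states. So the process terminates. ■

We put both transducers over a common look-ahead and apply Lemma 18 to their union. We treat each accepting class separately, and call its two axioms $t_0,t_0'$. Let $n$ be the number of states, and let $c\ge2$ bound the heights of axioms and right-hand sides.

In this section, a *term* may contain calls on sorted variables. We omit the variable when there is only one. We write $t\approx t'$ if $[\![t]\!]$ and $[\![t']\!]$ are at bounded distance. For a term $t$ in one variable whose sort is the target of $\sigma$, let $\partial_\sigma t=t[q\leftarrow rhs(q,\sigma)]$. This operation preserves $\approx$ and adds at most $c$ to the height.

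**Lemma 19** *If $t\approx t'$, then one of the following holds:*

1. *they have the same root in $G$, and corresponding children are related by $\approx$;*
2. *they are ground, with different roots;*
3. *one is a call $q\langle x_i\rangle$, and the other is non-ground with all its calls on $x_i$.*

**Proof** Every non-ground term has values of unbounded height. Different roots in $G$ force both heights to be bounded, which gives case 2. If one term is a call on $x_i$, the other is non-ground by (3). It has no call on another variable, as one sees by fixing $x_i$ and varying that variable. ■

To *split* two terms, descend through their common symbols of $G$. Each remaining pair should have the shape of case 2, a mismatch, or of case 3, an *equation*. Otherwise the split fails. The *exploration* first splits $(t_0,t_0')$. It then splits $(\partial_\sigma t,\partial_\sigma t')$ for every equation $(t,t')$ found and every applicable $\sigma$.

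**Proposition 20** *One can compute a number $B$ such that, if $t_0\approx t_0'$, all equations found have height at most $B$.*

**Proof of Theorem 17** If a split fails or an equation exceeds height $B$, then $t_0\not\approx t_0'$, by Lemma 19 and Proposition 20. Otherwise the exploration terminates. Take the equations as states, and the results of the splits as axiom and right-hand sides. By induction on the input, the state $(t,t')$ computes $[\![t]\!](s)\otimes[\![t']\!](s)$. Only finitely many mismatches occur, so the distance is bounded. ■

The rest of the section proves Proposition 20.

### A Finite Graph of Types

The *type* $\bar t$ of a non-ground term $t$ in one variable is its $\approx$-class among the terms of its sort. A type is *open at $m$* if it contains a term of height at most $m$ with root in $G$. There are at most $n$ types of states. So there is $m\in\{c,2c,\dots,(n+1)c\}$ such that every type of a state that is open at $m+c$ is already open at $m$. We fix this $m$. We say *open* for open at $m$, and we call terms of height at most $m$ with at most one variable *small*.

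Let $H$ be the graph whose nodes are the types of non-ground small terms. A small term $g(t_1,\dots,t_k)$ gives an edge labeled $gj$ from its type to $\bar t_j$, for each non-ground $t_j$. By Lemma 19, these edges do not depend on the term chosen in the type. We write $h\cdot w$ for the node reached from $h$ along $w$, when it exists. We never compute $H$. We only use a computable bound $N$ on its number of nodes, obtained by counting the terms of height at most $(n+1)c$.

A term with at most one variable is *covered* if each of its non-ground subterms is a call or has an open type. Small terms and subterms of covered terms are covered. In a covered term, a path to a non-ground subterm is a path of $H$ between the corresponding types. Conversely, if $h\cdot w=\bar t$ with $t$ covered, then adding small siblings along $w$ gives a covered term of type $h$ with subterm $t$ at $w$.

Write $t\doteq t'$ if $t'$ is obtained from $t$ by repeatedly replacing a small subterm by a small term related to it by $\approx$. This relation implies $\approx$. The following lemma is in the spirit of congruence closure (Nelson and Oppen, 1980).

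**Lemma 21**

1. *If $t\doteq t'$, they have equally many occurrences of uncovered subterms. In particular, if one is covered, so is the other.*
2. *If $t\approx t'$ and both are covered, then $t\doteq t'$.*
3. *If $g(t_1,\dots,t_k)\doteq g(t_1',\dots,t_k')$, then $t_j\doteq t_j'$ for all $j$.*
4. *If $t\doteq t'$, then $\partial_\sigma t\doteq\partial_\sigma t'$.*

**Proof** (1) A replacement exchanges two covered subterms. It preserves the variables and the $\approx$-class of every enclosing subterm.

(2) It suffices to show that every covered term is related by $\doteq$ to a small one. Consider $g(t_1,\dots,t_k)$, whose children may be assumed small by induction. If it is ground, replace the children by a constant. Otherwise its type is open and contains a small term $g(t_1',\dots,t_k')$. Replace each $t_j$ by $t_j'$.

(3) This is clear if no replacement takes place at the root. Otherwise both terms are covered by (1), and (2) applies to their children.

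(4) We first claim that a term of height at most $m+c$ whose type is in $H$ is covered. If its root is in $G$, its type is open at $m+c$. A node of $H$ that is not open is the type of a state, so the choice of $m$ shows that this type is open. The non-ground children then have types in $H$, and the claim follows by induction.

Consequently $\approx$ implies $\doteq$ on all terms of height at most $m+c$. In case 1 of Lemma 19 we use induction, and in the other cases both terms are covered. Applying this to the images under $\partial_\sigma$ of each replaced pair proves (4). ■

If $t_0\approx t_0'$, then $t_0\doteq t_0'$ because both are small. By (3) and (4) of Lemma 21, all equations found then satisfy $\doteq$. One side of an equation is a state, so both sides are covered. Thus

$$\text{if an equation found has sides } r \text{ and } t,\text{ and } w^{-1}t \text{ is a state } q,\text{ then } \bar r\cdot w=\bar q. \tag{5}$$

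Let $R$ be the set of nodes of $H$ reachable from a cycle. Every path of length at least $N$ ends in $R$.

**Lemma 22** *If $t$ is covered and has type $h\in R$, then $\partial_\sigma t$ is covered. If it is non-ground with variable $x_i$, its type belongs to $R$ and is denoted by $h\cdot(\sigma,i)$. This partial action of input letters, extended to words, satisfies the following for $h,\bar q\in R$.*

1. *If $w$ is a path, $u$ is an input word and $(h\cdot w)\cdot u$ is defined, then $(h\cdot u)\cdot w$ is defined and equal to it.*
2. *If $q\xrightarrow{u/v}q'$, then $\bar q\cdot u\cdot v=\bar q'$.*
3. *If $\pi$ is an infinite path of $H$ from $\bar q\cdot a$, then exactly one step $q\xrightarrow{a/v}q'$ has $v$ a prefix of $\pi$.*

**Proof** Suppose first that $h$ lies on a cycle. Then $t$ is a proper subterm of a covered term $t'$ of the same type. By Lemma 21, $\partial_\sigma t\doteq\partial_\sigma t'$. If $\partial_\sigma t$ were uncovered, its proper superterm $\partial_\sigma t'$ would have more uncovered subterms, which is impossible. So both are covered. If they are non-ground, their common type lies on a cycle.

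In general, $t$ is a subterm of a covered term whose type lies on a cycle, and the assertion passes to subterms. The action is well defined because $\partial_\sigma$ preserves $\approx$.

For (1) with a single letter, take a covered term of type $h$ with a subterm of type $h\cdot w$ at $w$, and apply $\partial_\sigma$. For (2) with a single letter, use the covered term $\partial_\sigma q$. Both extend to words by induction, the second using the first. For (3), follow $\pi$ in the covered term $\partial_\sigma q$. It passes through non-ground subterms until it meets a call. ■

### Speeds

**Lemma 23** *Suppose $\bar r\cdot w=\bar q$. Then $\big||wv|-|v'|\big|$ is bounded over all runs $q\xrightarrow{u/v}q'$ and $r\xrightarrow{u/v'}r'$ such that one of $wv$ and $v'$ is a prefix of the other.*

**Proof** Take $t\approx r$ with $w^{-1}t=q$, and evaluate both on $C_u[s]$, where $s$ is the fixed representative of its class. By (2), the first output has a subtree of bounded height at $wv$, and the second has one at $v'$. By (3), both outputs have bounded height below the shorter of these two paths. ■

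Fix a state $q$ whose type lies on a cycle, and let $S$ be the strongly connected component of $\bar q$ in $H$. Here a *cycle* will mean a nonempty path from $\bar q$ to itself. A *loop* is a nonempty input word $z$ with $\bar q\cdot z=\bar q$.

A loop fixes every $h\in S$. Indeed, Lemma 22(1), applied to a path from $h$ to $\bar q$, shows that $h\cdot z$ is defined. Applied to a path from $\bar q$ to $h$, it then gives $h\cdot z=h$.

Let $\alpha$ be an infinite product of loops, and let $\pi$ be an infinite path in $S$ from a node $h$. A *walker* on $(\alpha,\pi)$ is a run that starts after some prefixes $u$ of $\alpha$ and $w$ of $\pi$, in a state of type $(h\cdot w)\cdot u$. It then reads the rest of $\alpha$ and writes along the rest of $\pi$. By Lemma 22, it continues forever in a unique way and keeps this relation between its position and its type. By Lemma 23,

$$\text{two walkers on the same } (\alpha,\pi) \text{ stay at bounded distance along } \pi. \tag{6}$$

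Let $z$ be a loop and $\gamma$ a cycle. A walker on $(z^\omega,\gamma^\omega)$ is a finite deterministic system, given by its state and its positions in $z$ and $\gamma$. So it writes $\lambda\nu+O(1)$ copies of $\gamma$ while reading $\nu$ copies of $z$. By (6), the *speed* $\lambda=\lambda(z,\gamma)$ is the same for all walkers. We call $z$ *live* if $\lambda(z,\gamma)>0$ for some cycle $\gamma$.

For a walker, let $T(j)$ be the number of the step that writes the $j$-th letter of $\pi$. Its *time* on the factor at positions $j+1,\dots,j'$ is $T(j')-T(j)$.

**Lemma 24** *Let $z,z_1,z_2$ be live loops, and let $\gamma_1,\gamma_2$ be cycles.*

1. *Every walker on $(z^\omega,\pi)$ writes a letter in any $n|z|$ consecutive steps. In particular, all speeds of $z$ are positive.*
2. *$\lambda(z_1,\gamma_1)\,\lambda(z_2,\gamma_2)=\lambda(z_1,\gamma_2)\,\lambda(z_2,\gamma_1)$.*
3. *The times of two walkers with input $z^\omega$ on occurrences of the same finite path of $S$ differ by at most a number $\Delta$ computable from the transducer and $|z|$.*

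**Proof** (1) After $n|z|$ silent steps, a walker has repeated a state at the same position of $z$, and it stays silent forever. Change $\pi$ after its position so that it returns to $\bar q$ and continues with $\gamma^\omega$, where $\lambda(z,\gamma)>0$. The silent run is still a walker. Another walker, started in $q$ at the beginning of $\gamma^\omega$, writes infinitely many letters. This contradicts (6).

(2) Put $\lambda_{ij}=\lambda(z_i,\gamma_j)$. If the identity fails, we may assume by symmetry that $\theta=\lambda_{12}\lambda_{21}/(\lambda_{11}\lambda_{22})>1$. We build $\alpha$ and $\pi$ in stages, together with a rear and a front walker. Between stages, the following holds:

- The input read is a product of loops.
- The part $\Pi$ of $\pi$ fixed so far is a product of cycles, ending with a block $\gamma_j^\ell$.
- The rear walker is at most $c\max(|z_1|,|z_2|)$ letters before the start of this block.
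- The front walker is at most $\max(|\gamma_1|,|\gamma_2|)$ letters before the end of $\Pi$.

Initially $\Pi=\gamma_1^\ell$, and the walkers are in state $q$ at its two ends.

A stage with parameters $(i,j')$ tentatively continues the input with $z_i^\omega$, and $\Pi$ with $\gamma_{j'}^\omega$. It keeps the largest number $\nu$ of copies of $z_i$ after which the rear walker is still within $\Pi$. It keeps the least number $\ell'$ of copies of $\gamma_{j'}$ needed to contain the front walker at that moment. This restores the four conditions. By (1), the rear walker enters the old block, and the front walker the new one, within $O(1)$ steps. Hence

$$\nu=\ell/\lambda_{ij}+O(1),\qquad \ell'=\lambda_{ij'}\,\nu+O(1),$$

with constants independent of $\ell$ and of the stage.

Two stages with parameters $(1,2)$ and $(2,1)$ replace $\ell$ by $\theta\ell+O(1)$. Repeating them from a large enough $\ell$ separates the walkers without bound, contrary to (6).

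(3) The *control* of a walker at position $j$ consists of the rule that writes letter $j$, the position in $z$, and the node of the right-hand side reached by this letter. The number of controls has a computable bound $J$. The control at $j$ and the next letter determine the control at $j+1$ and the delay $T(j+1)-T(j)$. This delay is at most $n|z|$.

Along the given path, consider the triples made of the two controls and the node of $S$. Suppose a triple repeats around a factor $y$. Continuing both outputs there with $y^\omega$ gives two walkers on $(z^\omega,y^\omega)$, each taking a constant time per copy of $y$. By (6) these times are equal. So deleting $y$ preserves the difference between the two total times. Repeated deletions leave at most $J^2N$ letters, and we can take $\Delta=J^2Nn|z|$. ■

### Bounding the Lag

**Proof of Proposition 20** Assume $t_0\approx t_0'$. It suffices to compute a bound $B_0$ on the depth of states in the equations found. Indeed, we then have $ht(\partial_\sigma t)\le\max(ht(t),B_0+c)$ for their sides $t$, so $B=B_0+c$ works by induction.

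Choose an occurrence of a state on each side of an equation, and trace both back through the exploration. This gives two runs on the same input word. At each moment, one is ahead of the other by a path, the *lag*. The lag starts with length less than $c$, and its signed length changes by less than $c$ per step.

If the final lag is longer than $N+c$, consider the maximal final stretch during which this holds. Its first lag has length at most $N+2c$, and the same run is in front throughout. Let $q_i$, $r_i$ and $w_i$ be the front state, the rear state and the lag after $i$ steps of this stretch. By (5), $\bar r_i\cdot w_i=\bar q_i$, so $\bar q_i\in R$. Put $h_i=\bar q_0\cdot u_i$, where $u_i$ is the input read in these $i$ steps. By Lemma 22(2), a path of $H$ leads from $h_i$ to $\bar q_i$.

There are at most $n^2N$ triples $(q_i,r_i,h_i)$. By repeatedly jumping to the last occurrence of the current triple, we cut the stretch into at most $n^2N$ segments, separated by single steps, each beginning and ending with the same triple. Consider a segment with triple $(q,r,h)$, initial lag $w$ and final lag $w'$:

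$$q\xrightarrow{z/v}q,\qquad r\xrightarrow{z/v'}r,\qquad wv=v'w'.$$

It remains to bound $|w'|$ by a computable increasing function of $|w|$.

*Case $|v'|<|w|$.* Suppose a pair of states repeats while the rear run is silent. Then the front run is silent between the two occurrences too, since pumping would otherwise contradict Lemma 23. So during each silent period of the rear run, the front run makes at most $n^2$ productive steps. The rear run makes fewer than $|w|$ productive steps. Hence $|w'|\le|w|+c(n^2+1)|w|$.

*Case $|v'|\ge|w|$.* Write $v'=wy$, so that $v=yw'$. Since $h\cdot z=h$ and $\bar q\cdot z$ is defined, Lemma 22(1) gives $\bar q\cdot z=\bar q$.

We claim that $\bar r=\bar q\cdot y$. Let $t_z$ be the covered term obtained from $q$ by applying $\partial$ along $z$. It has type $\bar q\cdot z=\bar q$ and contains $q$ at $yw'$. Take $t\approx r$ with $w^{-1}t=q$. On inputs $C_z[s]$, the outputs of $r$ and $t$ below $wy$ are $[\![r]\!](s)$ and $[\![y^{-1}t_z]\!](s)$. So $r\approx y^{-1}t_z$, which proves the claim.

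Thus $z$ is a loop, and $yw$ and $yw'$ are cycles at $\bar q$. Repeating the two runs of the segment shows

$$\lambda(z,yw)=\lambda(z,yw')=1.$$

We now replace $z$ by a short loop. The segment traces a closed walk on at most $nN$ pairs $(q_i,h_i)$, and it contains a productive step of the front run. Shortening the parts before and after this step gives a run $q\xrightarrow{z_0/v_0}q$ with $v_0\ne\varepsilon$, $h\cdot z_0=h$ and $|z_0|\le2nN$. As before, $z_0$ is a loop, and it is live because $\lambda(z_0,v_0)=1$. Lemma 24(2) gives

$$\lambda(z_0,yw)=\lambda(z_0,yw').$$

So on input $z_0^\omega$, the cycles $yw$ and $yw'$ take the same average time per copy. Let $T_y$ be the time of one traversal of $y$ from $\bar q$. By Lemma 24(1) and (3), each copy of $yw$ takes time at most $T_y+\Delta+n|z_0||w|$. A step writes fewer than $c$ letters, so each copy of $yw'$ takes time at least $T_y-\Delta+|w'|/c-1$. Therefore

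$$|w'|\le c\,\big(2\Delta+1+2n^2N|w|\big),$$

where $\Delta$ has a computable bound because $|z_0|\le 2nN$. ■

In particular, Theorem 17 contains the known decidability of equivalence. Two transducers with the same domain are equivalent if and only if the exploration succeeds without finding a mismatch.

## 8. Computing Minimal Look-Aheads

We fix a transducer over $L_0$ defining $\tau$.

**Lemma 25** *It is decidable whether a given pair $e=(s,s')$ is tame. If it is, one can compute a congruence $K_e\subseteq e^\perp$ of finite index, and decide $e'\perp e$ for any given pair $e'$.*

**Proof** View contexts as trees over $F\cup\{\circ\}$. The functions $C\mapsto\tau(C[s])$ and $C\mapsto\tau(C[s'])$ are effectively in $\mathrm{DTop^R}$: treat $\circ$ as $s$ or $s'$, and let the look-ahead count holes up to two. Comparing their domains and applying Theorem 17 decides $s\sim s'$.

If $s\sim s'$, we obtain a transducer for $C\mapsto\tau(C[s])\otimes\tau(C[s'])$. Let $\delta(C)$ be its output, with every maximal subtree without mismatches replaced by a constant $\Box$. Let $\delta$ be $\Box$ on all other trees over $F\cup\{\circ\}$. Which states produce a mismatch on a subtree can be computed bottom-up. After adding this information to the look-ahead, the replacement can be made in the axioms and rules. So $\delta$ is effectively in $\mathrm{DTop^R}$.

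The tree $\delta(C)$ and the vector $\chi(C[s])-\chi(C[s'])$ determine each other. Indeed, the mismatches lie at the minimal paths $v$ for which some coordinate $vg$ is nonzero. Below such a path, the positive and the negative coordinates describe the two trees of the mismatch. Hence

$$(s_1,s_1')\perp e\iff\delta(C[s_1,\circ])=\delta(C[s_1',\circ])\ \text{ for all } C \text{ with two holes}.$$

For given $s_1,s_1'$, this is an equivalence test between two transducers reading $C$, so it is decidable.

Finally, consider the accessible states of the transducer for $\delta$ whose sorts consist of trees without $\circ$. If one has infinite range, then (1) gives a context in which these trees yield infinitely many values of $\delta$. This context contains exactly one $\circ$, so $e^\perp$ has infinite index. Otherwise let $K_e$ identify two trees of $\mathcal T_F$ when they have the same class and the same values under all these states. This congruence is computable and has finite index, as in Lemma 18. It is contained in $e^\perp$ by (1). ■

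**Theorem 26** *Given a $\mathrm{DTop^R}$ transducer defining $\tau$, one can compute all minimal look-aheads for $\tau$, the canonical look-ahead $\Theta_\tau$, and $can(\tau,L)$ for each of these look-aheads $L$.*

**Proof** By Lemma 25, we find the tame pairs $e_1,\dots,e_m$ of representatives of $L_0$, and compute $L_1=L_0\cap K_{e_1}\cap\dots\cap K_{e_m}$. By (4), $L_1\subseteq\Theta_\tau$. So all minimal look-aheads are among the finitely many congruences $L\supseteq L_1$.

Choose representatives of the classes of $L_1$, and let $X_L$ be the finite set of pairs of representatives that lie in $L$. Then

$$X_L\subseteq L=\langle L_1\cup X_L\rangle\subseteq\langle\Theta_\tau\cup X_L\rangle .$$

By Lemma 12, $L$ is a clique, and hence a look-ahead, if and only if $X_L$ is a clique. Lemma 25 decides this. We keep the look-aheads that are maximal under inclusion. Their intersection is $\Theta_\tau$.

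To compute $can(\tau,L)$, enumerate the transducers over $L$ until an earliest reduced one defining $\tau$ appears. These properties are decidable by reachability and equivalence tests. Theorem 16 guarantees termination and uniqueness. ■

Finiteness allows us to search infinite classes of automata, as Filiot et al. (2019) do on words.

**Corollary 27** *Let $\mathcal V$ be a decidable class of congruences of finite index, closed under coarsening. Given a $\mathrm{DTop^R}$ transducer, one can decide whether it has an equivalent transducer with look-ahead in $\mathcal V$, and construct one if so.*

**Proof** By Theorem 13, some look-ahead lies in $\mathcal V$ if and only if some minimal look-ahead does. Apply Theorem 26. ■

The corollary applies, for instance, to the following classes:

- *Bounded depth*, where the class of a tree is determined by its top $j$ levels, for some unspecified $j$. To test this, compute for $j=0,1,\dots$ the pairs of classes containing trees that agree on $j$ levels, until this decreasing sequence stabilizes.
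- *Aperiodic automata*, whose finite monoid of context actions contains no nontrivial group.
- *Locally testable classes*, since local testability of regular tree languages is decidable (Place and Segoufin, 2011).
- *A given number of classes.* The case of one class is look-ahead removal for total transducers.

Testing $\Theta_\tau$ alone would not suffice. The canonical look-ahead of $\tau_{lib}$ counts modulo two, while the minimal look-ahead that reports the kind is aperiodic.

## 9. Conclusions

The look-aheads of a $\mathrm{DTop^R}$ transformation are characterized by closeness and independence. Independence accounts for the choices that arise on trees, and there are only finitely many minimal choices. This gives a computable canonical look-ahead, a Myhill-Nerode theorem and a normal form, and it answers the question on minimal look-ahead of Boiret et al. (2016).

We have not optimized our algorithms, and a large gap remains between them and the lower bound of Proposition 15. We also do not give an efficient learner for $can(\tau)$. Dependence of two pairs is witnessed by four inputs, which suggests a way to extend the algorithm of Boiret et al. (2012). Finally, when the domain is inspected separately from the look-ahead, there may be infinitely many minimal look-aheads. We do not know for which classes $\mathcal V$ Corollary 27 holds in that setting.
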